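# A short proof of the convergence of policy iteration with nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract** This note concerns the equation

$$v(x)=\max\Big(\sup_{w\in\mathcal W}L^wv(x),\ \sup_{z\in\mathcal Z}B^zv(x)\Big),\qquad x\in\mathcal E, \tag{1}$$

where $\mathcal E$ is finite and the second branch may only be used on admissible sets of states. The operators are nonexpansive in the sup norm and may be nonlinear. Chancelier, Messaoud and Sulem showed that policy iteration converges to a solution. We prove their theorem with one comparison lemma and one triangle inequality. Like them, we require that the equation of each policy reduces to a contraction obeying a discrete maximum principle, that the improvement steps can be carried out, and that a supersolution exists. We use no order preservation, no separate continuity hypothesis, no special initial guess and no value iteration. Finite and infinite control sets are treated together.

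**Key words** Howard algorithm – Policy iteration – Nonexpansive operators – Discrete maximum principle – Impulse control

## 1 Introduction

For a discounted Markov decision problem, the usual analysis of policy iteration rests on two facts: the operator of each policy is a contraction, and it preserves order. Impulse control leads to equations of type (1), where impulses are not discounted and contraction in the sup norm is lost. Chancelier, Messaoud and Sulem [5] obtained convergence in this setting from a discrete maximum principle. They give one proof for finitely many controls (their Theorem 1) and another for general control sets (their main result, Theorem 2).

The maximum principle shows at once that the iterates $v_k$, $k\ge1$, increase and stay below any supersolution. The real task is to show that their limit is a fixed point of the Bellman operator $\mathcal O$. In [5] this is done by constructing a special starting point, running value iteration from it, comparing the two sequences by induction, and identifying their limits through a maximum principle for $\mathcal O$. The abstract results [8, Theorem 5.5] and [6, Theorem 3.3], which hold in far more general spaces, also pass through value iteration. The shortest earlier argument known to us takes the limit in

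$$v_k\le\mathcal Ov_k\le v_{k+1}, \tag{2}$$

as in Bertsekas [2, 3]. It needs the increase of the iterates, order preservation of the policy operators, and continuity of $\mathcal O$.

We identify the limit without any use of order. Both $\mathcal Ov_k$ and $v_{k+1}$ are values of the same nonexpansive operator, taken at $v_k$ and at $v_{k+1}$, so they are no further apart than $v_k$ and $v_{k+1}$. Like (2), this takes one line. The gain over (2) is in the ingredients: the three facts above are replaced by nonexpansiveness alone, which is part of the data of the problem. (It is also how [5, Lemma 8] checks continuity.) The resulting theorem covers cases in which (2) is false.

The tools are classical. Lemma 1 and its use to order and bound the iterates come from [5] and are proved again here. For affine operators, the residual $\mathcal Ov_k-v_k$ is a matrix times $v_{k+1}-v_k$. This is the Newton form of policy iteration [7], and our estimate is its nonlinear counterpart. In the affine case, convergence from an arbitrary starting point is also known, for inverse-positive matrices under compactness or boundedness assumptions: see [4, Theorem 2.1] and [1, Proposition 2.2 and Theorem 4.3].

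Section 2 contains the hypotheses, the theorem and its complete proof. Remark 1 records three points where the printed statement of [5] must be read as its proof intends. Section 3 applies the result to the Markov chain model of [5].

## 2 A fixed point problem with nonexpansive operators and arbitrary sets of controls

### 2.1 Setting and hypotheses

Let $\mathcal E$ be finite. For $A\subset\mathcal E$, put $V_A=\mathbb R^A$, with the pointwise order and the sup norm $|\cdot|$. Write $V=V_{\mathcal E}$, and $v_A$ for the restriction of $v$ to $A$.

Let $\mathcal W$ and $\mathcal Z$ be nonempty sets, and let $L^w,B^z:V\to V$ be nonexpansive for $w\in\mathcal W$, $z\in\mathcal Z$. Fix a nonempty family $T_{\rm ad}$ of subsets of $\mathcal E$.

A *policy* is a triple $\pi=(T,W,Z)$ with $T\in T_{\rm ad}$, $W:\mathcal E\to\mathcal W$ and $Z:\mathcal E\to\mathcal Z$. With $C=\mathcal E\setminus T$, define

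$$\mathcal O_\pi v(x)=\begin{cases}L^{W(x)}v(x)&\text{if }x\in C,\\ B^{Z(x)}v(x)&\text{if }x\in T,\end{cases}\qquad\qquad \mathcal Ov(x)=\sup_\pi\mathcal O_\pi v(x). \tag{3}$$

As in [5], the supremum is assumed finite, and the problem is to solve $v=\mathcal Ov$. We call $v$ a *subsolution* if $v\le\mathcal Ov$, and a *supersolution* if $\mathcal O_\pi v\le v$ for every $\pi$.

Each coordinate of $\mathcal O_\pi$ is a 1-Lipschitz function of $v$, and a supremum of such functions is 1-Lipschitz. Hence

$$|\mathcal O_\pi u-\mathcal O_\pi v|\le|u-v|,\qquad|\mathcal Ou-\mathcal Ov|\le|u-v|. \tag{4}$$

The first two hypotheses are those of [5].

**H₁** For every policy $\pi$ there are maps $\overline L:V_C\to V_C$, $\overline B:V_C\to V_T$ and a vector $\overline k\in V_T$ such that, for all $u,v\in V$,

$$\mathcal O_\pi v=v\iff\overline Lv_C=v_C\ \text{ and }\ v_T=\overline Bv_C+\overline k, \tag{5}$$

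$$\mathcal O_\pi v-\mathcal O_\pi u\le v-u\ \Longrightarrow\ \overline Lv_C-\overline Lu_C\le v_C-u_C\ \text{ and }\ \overline B(v_C-u_C)\le v_T-u_T, \tag{6}$$

$$v_C\ge0\ \Longrightarrow\ \overline Bv_C\ge0. \tag{7}$$

**H₂** Each $\overline L$ is a contraction, with a constant less than 1 that may depend on $\pi$, and

$$\overline Lv_C-\overline Lu_C\le v_C-u_C\ \Longrightarrow\ u_C\le v_C. \tag{8}$$

The third says only that a policy can always be chosen greedily.

**H₃** For every $v\in V$, some policy $\pi$ satisfies $\mathcal O_\pi v=\mathcal Ov$.

In all the examples of [5], $T_{\rm ad}$ consists of the subsets of a fixed set of states. Then **H₃** holds as soon as the suprema in (1) are attained, since the best allowed action can be chosen state by state. Besides this attainment, the third hypothesis of [5] asks that every $\mathcal O_\pi$ preserve order and that $\mathcal O$ be continuous and preserve order. We do not assume this.

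**Lemma 1** *Under **H₁** and **H₂**, each $\mathcal O_\pi$ has exactly one fixed point, and*

$$u\le\mathcal O_\pi u\ \text{ and }\ \mathcal O_\pi v\le v\ \Longrightarrow\ u\le v. \tag{9}$$

*Proof:* The two inequalities give $\mathcal O_\pi v-\mathcal O_\pi u\le v-u$. By (6) and (8), $u_C\le v_C$. By (6) and (7), $v_T-u_T\ge\overline B(v_C-u_C)\ge0$. This proves (9), hence uniqueness. Banach's theorem gives a fixed point of $\overline L$, and (5) extends it to a fixed point of $\mathcal O_\pi$. □

### 2.2 The policy iteration algorithm

Take any $v_0\in V$ and write $\mathcal O_k$ for $\mathcal O_{\pi_k}$. For $k=0,1,\dots$:

- (step $2k$) Choose a policy $\pi_{k+1}$ with

$$\mathcal O_{k+1}v_k=\mathcal Ov_k. \tag{10}$$

- (step $2k+1$) Let $v_{k+1}$ be the solution of

$$\mathcal O_{k+1}v_{k+1}=v_{k+1}. \tag{11}$$

Any infinite sequence $(v_k)$ obtained in this way is called a *run*.

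**Theorem 1** *Let the operators $L^w$ and $B^z$ be nonexpansive in the sup norm, and assume **H₁** and **H₂**. Then a subsolution exists, and every run, from any $v_0$, has the following properties.*

- *(i) $v_k\le v_{k+1}$ for $k\ge1$, and also for $k=0$ if $v_0$ is a subsolution.*
- *(ii) If $v^+$ is a supersolution, then $v_k\le v^+$ for $k\ge1$ and $(v_k)$ converges.*
- *(iii) Whenever $(v_k)$ converges, its limit $v^\sharp$ is a fixed point of $\mathcal O$.*
- *(iv) If $\mathcal W$ and $\mathcal Z$ are finite, the run reaches a fixed point of $\mathcal O$ in finitely many steps.*

*If **H₃** also holds, the algorithm is well defined from every $v_0$, and $\mathcal O$ has at most one fixed point.*

*Proof:* The fixed point $v$ of any $\mathcal O_\pi$ satisfies $v=\mathcal O_\pi v\le\mathcal Ov$. So subsolutions exist, and $v_k$ is one for every $k\ge1$.

(i) If $v_k$ is a subsolution, then $v_k\le\mathcal O_{k+1}v_k$ by (10). Now (11) and (9) give $v_k\le v_{k+1}$.

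(ii) Since $v_k=\mathcal O_kv_k$ and $\mathcal O_kv^+\le v^+$, (9) gives $v_k\le v^+$. By (i), the sequence converges pointwise, hence in norm because $\mathcal E$ is finite.

(iii) By (10), (11) and (4),

$$|\mathcal Ov^\sharp-v_{k+1}|\le|\mathcal Ov^\sharp-\mathcal Ov_k|+|\mathcal O_{k+1}v_k-\mathcal O_{k+1}v_{k+1}|\le|v^\sharp-v_k|+|v_k-v_{k+1}|\longrightarrow0. \tag{12}$$

Thus $\mathcal Ov^\sharp=\lim v_{k+1}=v^\sharp$.

(iv) There are finitely many policies, each with one fixed point, so $(v_k)$ takes finitely many values. By (i) it is eventually constant, and (iii) applies.

Finally, assume **H₃**. Step (10) is then always possible, and step (11) is possible by Lemma 1. If $u=\mathcal Ou$, the constant sequence $v_k=u$ is a run. By (ii), $u$ lies below every fixed point of $\mathcal O$, and uniqueness follows by symmetry. □

Parts (i)–(iii), with the existence of a subsolution, give Theorem 2 of [5]. Taking $\mathcal W$ and $\mathcal Z$ to be singletons and adding (iv) gives Theorem 1 of [5].

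*Remark 1* On three points we follow the meaning that the proofs of [5] give to its statements, because the literal reading is false.

(a) Contraction must be understood in Banach's sense, or in any sense that provides the fixed point of $\overline L$ invoked in [5, Lemma 2]. That fixed point is all we use. The strict inequality printed in [5, (15)] is not enough. With one state, $Lv=v-\log(1+e^v)$ satisfies it, preserves order and obeys (8), but has no fixed point.

(b) The algorithm of [5] presupposes a policy satisfying (10). When $T_{\rm ad}$ is the family of all proper subsets of $\mathcal E$, attainment of the suprema in (1) does not guarantee one. With two states, $L\equiv0$ and $B\equiv1$, no admissible policy attains $\mathcal Ov=(1,1)$. Parts (i)–(iv) do not use **H₃**, so they cover this family too whenever the algorithm can be run.

(c) The inequality $v_0\le v_1$ can fail for an arbitrary $v_0$. Take one state, $L\equiv0$ and $v_0=1$.

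*Remark 2* Nonexpansiveness enters only in (12). If it is discarded and the order preservation and continuity hypotheses of [5] are kept instead, the classical argument (2) can replace (12). For $k\ge1$,

$$v_k\le\mathcal Ov_k=\mathcal O_{k+1}v_k\le\mathcal O_{k+1}v_{k+1}=v_{k+1},$$

and letting $k\to\infty$ gives (iii). So the theorem of [5] holds whichever norm its standing assumptions refer to.

Conversely, (2) cannot prove Theorem 1. Take one state, $T_{\rm ad}=\{\emptyset\}$ and $L^wv=w-|v|/2$ for $w\in[0,1]$. Hypotheses **H₁**–**H₃** hold with $\overline L=L^w$. From the subsolution $v_0=0$ we get $\mathcal Ov_0=1>2/3=v_1$.

## 3 Application to Markov chains with impulses

The following model is that of [5, Section 3.2]. It includes the discretized quasi-variational inequalities of [5, Section 4]. Let $\mathcal E=\{1,\dots,n\}$, $T_{\rm ad}=\{T:1\notin T\}$, $\lambda>0$, and

$$L^wv=\frac{M^wv+c^w}{1+\lambda},\qquad B^zv(i)=v(\sigma(i,z))+g^z(i)\quad(i\ge2). \tag{13}$$

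Here each $M^w$ is a stochastic matrix and $1\le\sigma(i,z)<i$. The value $B^zv(1)$ is never used, and we set it to 0. These operators are nonexpansive.

Assume that the suprema in (1) are attained for every $v$, so that **H₃** holds. Taking $v=0$ shows that all $c^w(i)$ and $g^z(i)$ are bounded above by some $K\ge0$.

The proof of Theorem 1 uses **H₁** and **H₂** only through the conclusion of Lemma 1. That conclusion can be checked directly, without constructing $\overline L$ and $\overline B$. The argument is the usual one for weakly chained diagonally dominant matrices (compare [1, Lemma 3.2 and Example 4.5]).

**Lemma 2** *In this model the conclusion of Lemma 1 holds, and $v^+(i)=K(i+n/\lambda)$ is a supersolution.*

*Proof:* Write $\mathcal O_\pi v=Pv+b$ with $P$ a matrix, and suppose $d\ge Pd$. Let $i$ be the smallest index at which $d$ is minimal. If $i\in T$, then $d(i)\ge d(\sigma(i,Z(i)))$, contrary to the choice of $i$. So $i\in C$ and $d(i)\ge d(i)/(1+\lambda)$, which gives $d\ge0$.

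Taking $d=v-u$ proves (9). Applying the same fact to $d$ and $-d$ when $d=Pd$ shows that $I-P$ is injective. It is therefore invertible, and $\mathcal O_\pi$ has exactly one fixed point.

Finally, $\max v^+=Kn(1+\lambda)/\lambda$, so $L^wv^+(i)\le Kn/\lambda+K\le v^+(i)$. For $i\ge2$, $B^zv^+(i)\le v^+(i-1)+K=v^+(i)$. □

Hence, when the suprema are attained, this model has a unique solution, and policy iteration converges to it from every initial guess.

## References

1. P. Azimzadeh and P.A. Forsyth. Weakly chained matrices, policy iteration, and impulse control. *SIAM J. Numer. Anal.* 54 (2016). arXiv:1510.03928.
2. D.P. Bertsekas. Regular policies in abstract dynamic programming. *SIAM J. Optim.* 27 (2017), 1694–1727.
3. D.P. Bertsekas. *Abstract Dynamic Programming*, 3rd edition. Athena Scientific, 2022.
4. O. Bokanowski, S. Maroso and H. Zidani. Some convergence results for Howard's algorithm. *SIAM J. Numer. Anal.* 47 (2009), 3001–3026.
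5. J.-Ph. Chancelier, M. Messaoud and A. Sulem. A policy iteration algorithm for fixed point problems with nonexpansive operators. *Math. Methods Oper. Res.* 65 (2007). Numbering follows the Cermics preprint.
6. C. Peng, J. Stachurski and J. Yang. Dynamic programming without contractivity. arXiv:2606.12777, 2026.
7. M.L. Puterman and S.L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.* 4 (1979), 60–69.
8. T.J. Sargent and J. Stachurski. Dynamic programs on partially ordered sets. arXiv:2308.02148, version of January 2025.
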